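\documentclass[11pt,letterpaper]{article}
\usepackage[round,sort]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\id}{\mathrm{id}}

\title{The Sample Complexity of Online Third-Person Imitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online third-person imitation, an agent knows a source MDP and an expert policy, and must reproduce the expert in a copy of the MDP whose states have been renamed. It receives no rewards or demonstrations. Zweig and Bruna showed that near-symmetry makes this hard, and left upper bounds open. We give an upper bound for every finite MDP and a matching minimax lower bound. With $n$ states, $A$ actions and a small Hellinger separation $\Delta$ from harmful relabelings, the number of episodes required is $\widetilde\Theta(n^{3/2}\min\{A,\sqrt n\}/\Delta)$, up to one factor of the episode length when $A>\sqrt n$. General reinforcement learning bounds carry a factor $n^2A$. A model with unknown state names therefore saves a factor $\sqrt n$, and it makes the cost of all actions beyond the first $\sqrt n$ logarithmic.
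\end{abstract}

\section{Introduction}

A change in how states are presented can make a policy useless even though the task is the same. Third-person imitation \citep{stadie} asks for the policy to be carried across such a change. \citet{zb} isolated the statistical core of this problem: the source Markov Decision Process (MDP) and the expert are known, and the target is the same MDP under an unknown permutation of its states. They proved a guarantee for the offline regime, in which the agent watches the expert act in the target. For the online regime, in which the agent must explore by itself, they gave a hard eight-state example and asked for upper bounds.

Behind their question is a more basic one: how much is the source worth to an agent that has to explore? Suppose there are $n$ states and $A$ actions. Ignoring the source and estimating the target means learning $n^2A$ transition probabilities. Treating the relabelings as a finite model class gives bounds that multiply $nA$, the cost of exploration, by $\log n!$, the cost of estimation. This is again $n^2A$. These bounds do not distinguish a perfect unlabeled model from no model.

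We determine the difference. Let $\Delta$ be the squared Hellinger distance by which one well-chosen episode of length $H$ can separate the truth from its nearest harmful relabeling. For small $\Delta$ and $H$ polylogarithmic in $n$, the minimax number of episodes is
\begin{equation}\label{eq:rate}
\widetilde\Theta\!\left(\frac{n^{3/2}\min\{A,\sqrt n\}}{\Delta}\right).
\end{equation}
The two branches have different explanations.
\begin{itemize}
\item With \textbf{few actions} (Section \ref{sec:few}), the source lets the agent test transition distributions instead of estimating them. This takes $\widetilde O(n^{3/2}A/\Delta)$ episodes, with logarithmic dependence on $H$ (Theorem \ref{thm:few}).
\item With \textbf{many actions} (Section \ref{sec:many}), most actions need never be tried, because the relabelings form a group. This takes $\widetilde O(Hn^2/\Delta)$ episodes, with logarithmic dependence on $A$ (Theorem \ref{thm:many}).
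\end{itemize}

\paragraph{A Motivating Example:}
An engineer has the complete state diagram of a device and a controller for it. A second unit accepts the same commands but reports its state in an undocumented code. Many states behave alike, and two of them may differ only in how they respond to one command. Checking a guess about that response takes fewer trials than measuring it, which is the first saving. Once a few informative commands have been checked, the diagram also determines the responses to commands that were never issued. That is the second saving. The difficulty is to retain both savings when every check is noisy and the engineer does not yet know how to steer the unit.

\paragraph{Summary of Contributions:}
Theorem \ref{thm:main} gives the upper bound in \eqref{eq:rate}, with no spectral, mixing or reachability assumption. Proposition \ref{prop:necessary} shows that a dependence on $1/\Delta$ is necessary for each individual source, and Theorem \ref{thm:lower} proves the minimax lower bound. If the actions are renamed as well, the rate becomes $\widetilde\Theta(n^{3/2}A/\Delta)$ for all $A$ (Corollary \ref{cor:actions}). The first algorithm applies to any finite class of tabular models, and the second to any group of state relabelings. All results concern sample complexity. Both algorithms compute exact posteriors, and we make no claim of computational efficiency.

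\section{Setup}

\subsection{Preliminaries}

The source has state space $S$ with $|S|=n$, actions $\{1,\dots,A\}$, transition kernel $P$ and initial distribution $p_0$. We absorb $p_0$ into $P$ by adding a start state $\circ\notin S$, at which every action draws the next state from $p_0$. A \emph{row} is a state-action pair $r=(s,a)$, and $P_r=P(\cdot\mid s,a)$. There are at most $2nA$ rows.

Permutations of $S$ are extended to fix $\circ$. A permutation $\pi$ acts on kernels and policies by
\[
P^\pi(y\mid s,a)=P(\pi y\mid \pi s,a),\qquad \phi^\pi(a\mid s)=\phi(a\mid\pi s),
\]
so that $(P^\pi)^\tau=P^{\pi\tau}$. The target is $P^{\pi_*}$ for an unknown $\pi_*$.

Write $h(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2\in[0,2]$ for the squared Hellinger distance. It is convex, its square root is a metric, and $TV^2\le h\le KL$. The inequality $p\le 2q+2(\sqrt p-\sqrt q)^2$ gives
\begin{equation}\label{eq:change}
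\E_pY\le 2\E_qY+2h(p,q)\qquad\text{whenever }0\le Y\le1.
\end{equation}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. The notation $\widetilde O$ hides powers of $\log(nAH/(\delta\Delta))$, where $\delta$ is the failure probability.

\subsection{Observation Setting}

The agent knows $P$ and a stationary expert policy $\phi$. It interacts with the target in episodes of $H$ transitions, each starting at $\circ$. In each episode it plays a policy $\psi$, which may depend on the history, and observes the trajectory. Thus $K$ episodes cost $KH$ transitions in the online model of \citet{zb}.

Let $\Law_P^\psi$ be the law of one episode under $P$ and $\psi$, and let $r_0,\dots,r_{H-1}$ be the rows it visits. We compare kernels by
\[
D(P,Q)=\sup_\psi h(\Law_P^\psi,\Law_Q^\psi).
\]
Then $\sqrt D$ is a pseudometric, and it is unchanged when both kernels are relabeled by the same permutation.

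\subsection{Imitation Objective}

Fix a discount $\gamma$. Let $\rho_{P,\phi}$ be the normalized discounted state-action occupancy measure, with time counted from the first state in $S$. The agent outputs a stationary policy $\hat\phi$ and incurs the loss of \citet{zb},
\[
g(\pi_*,\hat\phi)=TV\big(\rho_{P^{\pi_*},\phi^{\pi_*}},\ \rho_{P^{\pi_*},\hat\phi}\big).
\]
A wrong alignment matters only if it changes the transferred behavior.

\begin{definition}[Separation]
The \emph{separation} of $(P,\phi)$ at accuracy $\epsilon$ is
\[
\Delta_\epsilon=\min\{D(P,P^\tau):\ g(\id,\phi^\tau)>\epsilon\}.
\]
\end{definition}

The agent can compute $\Delta_\epsilon$ from the source. It can be positive even when $P$ has many automorphisms. If no $\tau$ has loss above $\epsilon$, then $\Delta_\epsilon=\infty$ and no interaction is needed.

\section{Related Work}

The closest work is \citet{zb}, whose model and loss we use. Their online counterexample is also a building block of ours. Alignment methods for cross-domain imitation include those of \citet{kim} and \citet{fickinger}. Sample guarantees for interactive transfer are known under additional structure. \citet{liu} assume a deterministic abstract simulator, and \citet{mahajan} assume a linear change of features and a well-conditioned open-loop action sequence. Both allow much larger observation spaces than we do.

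Our algorithms solve a reward-free exploration problem. Without a source, its optimal dependence on the state and action spaces is $n^2A$ \citep{jin}. General results for a finite model class $\cK$ multiply an exploration coefficient by $\log|\cK|$ \citep{foster21,chen}, and the tabular bound on that coefficient is of order $nA$. Theorem \ref{thm:few} replaces this product by $\sqrt n\,(nA+\log|\cK|)$. For a group of relabelings, Theorem \ref{thm:many} replaces $nA$ by the size of the largest orbit.

Several ingredients are borrowed. Exploring by maximizing an error bound follows \citet{kaufmann} and \citet{menard}, and doubling and truncation were used to remove horizon dependence by \citet{zhang}. Estimating first and testing afterwards appears in \citet{robins} and \citet{acharya}. We use the tester of \citet{dkw}. Charging exploration to information gain is due to \citet{russo}, and the metric median to Nemirovski and Yudin \citep[see][]{hsu}. Our lower bound hides a sparse version of the perturbation of \citet{paninski} at the leaves of trees, a common device in MDP lower bounds \citep{domingues}.

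\section{Online Imitation}

\subsection{MDP Alignment}

It is enough to find any kernel close to the target, even one that is not a relabeling of the source.

\begin{proposition}\label{prop:reduce}
Suppose $D(P^{\pi_*},\hat P)<\Delta_\epsilon/4$, and let $\hat\pi$ minimize $D(P^{\hat\pi},\hat P)$. Then $g(\pi_*,\phi^{\hat\pi})\le\epsilon$.
\end{proposition}
\begin{proof}
Put $\tau=\hat\pi\pi_*^{-1}$. By the triangle inequality, $D(P,P^\tau)=D(P^{\pi_*},P^{\hat\pi})\le4D(P^{\pi_*},\hat P)<\Delta_\epsilon$. Hence $g(\pi_*,\phi^{\hat\pi})=g(\id,\phi^\tau)\le\epsilon$.
\end{proof}

We control $D$ through the errors of individual rows. For a nonnegative function $w$ on rows, define
\[
\Lambda_P^\psi(w)=\E_{\Law_P^\psi}\min\Big\{1,\sum_{t<H}w(r_t)\Big\}.
\]
This is monotone in $w$, and $\Lambda_P^\psi(cw)\le c\Lambda_P^\psi(w)$ for $c\ge1$.

\begin{lemma}[Hellinger chain rule]\label{lem:chain}
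For any kernels $P,Q$ and policy $\psi$, if $d(r)=h(P_r,Q_r)$, then
\[
\Lambda_P^\psi(d)\asymp h(\Law_P^\psi,\Law_Q^\psi)\asymp\Lambda_Q^\psi(d).
\]
\end{lemma}

Inequalities of this kind are known \citep{jayram,foster21,foster24}. We prove the form we need in the Appendix.

\subsection{Algorithm for Few Actions}\label{sec:few}

In this subsection the target is any kernel $P^*$ in a known finite class $\cK$. Bayesian forecasts of the next state have total error $O(\log|\cK|)$, summed over all rows. However, the agent does not know where the errors lie, so the forecasts alone cannot guide exploration. The following lemma turns a forecast into a certified estimate, at the price of overstating its error by a factor $\sqrt n$. It is proved in the Appendix.

\begin{lemma}[Certificate]\label{lem:cert}
Let $f$ be a known distribution on $S$, and let $m$ be a power of two. From $mL$ independent samples of $p$ one can compute a number $b$ such that, with probability at least $1-(1+\log_2m)e^{-L/6}$,
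\[
h(p,f)\le b\lesssim\sqrt n\,\big(h(p,f)+1/m\big).
\]
\end{lemma}

For a budget of $K$ episodes, set $J=1+\lfloor\log_2(KH)\rfloor$ and $L=\lceil6\log(6nAJ^2/\delta)\rceil$. Divide the visits to each row into consecutive blocks, where block $j\ge0$ has $2^jL$ visits. Each row begins at most $J$ blocks. Algorithm \ref{alg:few} forms an estimate in one block, certifies it in the next, and uses it in the one after.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$\cK$, $K$, $\delta$}
For every row $r$, let $\hat P_r$ be uniform and $b(r)\gets2$\;
\For{$e=1,\dots,K$}{
$(\hat P^{(e)},b_e)\gets(\hat P,b)$\;
Let $\psi_e$ attain $U_e=\max_\psi\Lambda^\psi_{\hat P^{(e)}}(b_e)$, and play it for one episode\;
Before each transition, record the \emph{forecast}: the posterior mean of the current row, given all earlier transitions and a uniform prior on $\cK$\;
Whenever block $j+1$ of a row $r$ ends ($j\ge0$), set $\hat P_r$ to the average forecast in block $j$, and compute $b(r)$ by Lemma \ref{lem:cert} with $m=2^j$ and samples from block $j+1$\;
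}
\Return{the $\hat P^{(e)}$ with smallest $U_e$}
\caption{Forecast and Certify}\label{alg:few}
\end{algorithm}

\begin{theorem}\label{thm:few}
For every $P^*\in\cK$, with probability at least $1-\delta$ the output of Algorithm \ref{alg:few} satisfies
\[
D(P^*,\hat P)\lesssim\frac{\sqrt n\,(nALJ+\log|\cK|)}{K}.
\]
\end{theorem}

The important feature is that $nA$ and $\log|\cK|$ are added. Every row pays for its own tests, but all rows share one budget of forecasting error.

\begin{proof}
\emph{Forecasts.} Index all transitions by $i$, with row $r_i$, forecast $f_i$ and next state $y_i$. Let $h_i=h(P^*_{r_i},f_i)$. Given the past, $\sqrt{f_i(y_i)/P^*_{r_i}(y_i)}$ has mean $1-h_i/2\le e^{-h_i/2}$. So $\prod_i e^{h_i/2}\sqrt{f_i(y_i)/P^*_{r_i}(y_i)}$ has mean at most one. Bayes' rule gives $\prod_if_i(y_i)\ge|\cK|^{-1}\prod_iP^*_{r_i}(y_i)$. By Markov's inequality, with probability at least $1-\delta/3$,
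\begin{equation}\label{eq:forecast}
\sum_ih_i\le\log|\cK|+2\log(3/\delta).
\end{equation}

\emph{Certificates.} Give each row an infinite list of independent next states, read in order. When block $j$ of a row ends, its unread entries are independent of its average forecast. Lemma \ref{lem:cert} therefore applies. By the choice of $L$, its conclusion holds for every certificate with probability at least $1-\delta/3$. Assume this event and \eqref{eq:forecast}.

Charge each visit to $r$ the current value of $b(r)$. Blocks $0$ and $1$ cost at most $6L$ together. If $\bar f$ is the average forecast in block $j$, then by convexity block $j+2$ costs at most a constant times
\[
2^jL\sqrt n\,\big(h(P^*_r,\bar f)+2^{-j}\big)\le\sqrt n\Big(L+\sum_{i\in\text{block }j}h_i\Big).
\]
The total charge is thus $O(B)$, where $B=\sqrt n\,(nALJ+\log|\cK|)$.

\emph{Exploration.} Let $Y_e=\min\{1,\sum_tb_e(r_t)\}$ be evaluated on episode $e$. If no block ends in that episode, $Y_e$ is at most the episode's charge. At most $2nAJ$ episodes contain the end of a block, so $\sum_eY_e\lesssim B$.

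The conditional mean of $Y_e$ is $V_e=\Lambda_{P^*}^{\psi_e}(b_e)$. Since $\exp(-y)\le1-y/2$ on $[0,1]$, the variable $\exp(\sum_e(V_e/2-Y_e))$ has mean at most one. Outside a further event of probability $\delta/3$, we get $\sum_eV_e\le2\sum_eY_e+2\log(3/\delta)\lesssim B$.

Finally, $b_e$ bounds the error of $\hat P^{(e)}$ in every row. Lemma \ref{lem:chain} and \eqref{eq:change} give
\[
D(P^*,\hat P^{(e)})\lesssim U_e\le2V_e+2h\big(\Law_{P^*}^{\psi_e},\Law_{\hat P^{(e)}}^{\psi_e}\big)\lesssim V_e.
\]
Hence $\min_eU_e\lesssim B/K$, which proves the theorem.
\end{proof}

\subsection{Symmetry without Noise}

Now suppose that $\pi_*$ lies in a known group $G$ of permutations. As a warmup, imagine that any target row can be read exactly. The elements of $G$ that preserve the transition matrix of action $a$ form a subgroup $G_a$. A proper subgroup has at most half the size of its parent, so some $\log_2|G|$ of these subgroups already have intersection $\bigcap_aG_a$. If $P^{\hat\pi}$ matches the target on the corresponding actions, then $\hat\pi\pi_*^{-1}$ lies in this intersection, and $P^{\hat\pi}$ matches the target on every action.

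This argument does not survive sampling. Approximate symmetries are not closed under composition, and the informative rows must be reached before they can be sampled. We will use the group in another way.

\subsection{Algorithm for Many Actions}\label{sec:many}

Let $\kappa\le n$ be the size of the largest orbit of $G$, and set $\theta=1/(8\kappa H)$. We explore using Bayesian error bounds that each fail with probability up to $\theta$. This is far too large for a union bound over actions, and a single run may be wrong about many rows. But a random relabeling makes each row correct with constant probability for \emph{every} target, so independent runs can outvote the errors.

A \emph{median} of a finitely supported random distribution $p$ is a possible value $\bar p$ that minimizes
\[
\mathrm{rad}(\bar p)=\min\{u\ge0:\Pr(h(p,\bar p)\le u)>1/2\}.
\]
Two balls that each have more than half the mass must intersect. So $h(p',\bar p)\le4\,\mathrm{rad}(p')$ for every possible value $p'$, and therefore
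\begin{equation}\label{eq:median}
\Pr\big(h(p,p')\ge h(p',\bar p)/4\big)\ge1/2.
\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$P$, $G$, $N$, $\delta$}
\For{each of $\lceil8\log(2nA/\delta)\rceil$ independent runs}{
Draw $\tau$ uniformly from $G$ and rename the target's states, so that its kernel is $P^{\pi_*\tau}$\;
Let $\nu$ be uniform on $G$\;
\For{$e=1,\dots,N$}{
For every row $r$, let $\hat P_r$ be a median of $P^\pi_r$ under $\pi\sim\nu$\;
$b(r)\gets\min\{u\ge0:\nu(h(P^\pi_r,\hat P_r)>u)\le\theta\}$\;
Play one episode of a policy attaining $U=\max_\psi\Lambda_{\hat P}^\psi(b)$\;
Update $\nu$ by Bayes' rule\;
}
Keep the $\hat P$ from a uniformly random iteration, and undo the renaming\;
}
\Return{the kernel whose every row is a median of the kept estimates of that row}
\caption{Relabel and Vote}\label{alg:many}
\end{algorithm}

\begin{theorem}\label{thm:many}
For every $\pi_*\in G$, with probability at least $1-\delta$ the output $\bar P$ of Algorithm \ref{alg:many} satisfies
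\[
D(P^{\pi_*},\bar P)\lesssim\frac{H\kappa\log|G|}{N}.
\]
The algorithm uses $N\lceil8\log(2nA/\delta)\rceil$ episodes.
\end{theorem}

We first analyze one run, in its own labels. Its alignment $\pi=\pi_*\tau$ is uniform on $G$, so $\nu$ is the true posterior. The following averaging inequality is used repeatedly. If $w_t\ge0$ are fixed and $W_t\ge0$ are random with $\Pr(W_t\ge w_t)\ge p$ for each $t$, then
\begin{equation}\label{eq:avg}
\E\min\Big\{1,\sum_tW_t\Big\}\ge p\min\Big\{1,\sum_tw_t\Big\}.
\end{equation}
Indeed, the minimum on the left is at least $\sum_tw_t\mathbf 1[W_t\ge w_t]/\max\{1,\sum_tw_t\}$. No independence is required.

\begin{lemma}\label{lem:info}
The value $U$ in the kept iteration satisfies $\E U\lesssim\log|G|/(\theta N)$.
\end{lemma}
\begin{proof}
Condition on the history before an episode. This fixes $\nu$, $\hat P$, $b$ and the policy, which we omit from the notation. Let $\pi,\pi'$ be independent draws from $\nu$, and write
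\[
d_{\pi,\pi'}(r)=h(P_r^\pi,P_r^{\pi'}),\qquad d_\pi(r)=h(P_r^\pi,\hat P_r).
\]
The information that the episode gives about the alignment is $I=\E\,KL(\Law_{P^\pi}\|\E\Law_{P^{\pi'}})$. Since $h\le KL$, the triangle inequality gives $\E\,h(\Law_{P^\pi},\Law_{P^{\pi'}})\le4I$. Therefore
\[
I\ \gtrsim\ \E\Lambda_{P^\pi}(d_{\pi,\pi'})\ \ge\ \tfrac12\E\Lambda_{P^\pi}(d_\pi/4)\ \gtrsim\ \E\Lambda_{\hat P}(d_\pi)\ \ge\ \theta\Lambda_{\hat P}(b)=\theta U.
\]
The first and third steps use Lemma \ref{lem:chain}. The second applies \eqref{eq:median} and \eqref{eq:avg} to $\pi'$, with $\pi$ and the trajectory fixed. The fourth applies \eqref{eq:avg} to $\pi$, since minimality of $b(r)$ gives $\nu(d_\pi(r)\ge b(r))\ge\theta$.

By the chain rule for mutual information, the expectations of $I$ over the $N$ episodes sum to at most $\log|G|$.
\end{proof}

We now index errors by \emph{source} rows. For $r=(x,a)$, write $\pi^{-1}r=(\pi^{-1}x,a)$ for the corresponding target row. With $(\hat P,b)$ from the kept iteration, define
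\[
\mathrm{err}(r)=h\big(P^\pi_{\pi^{-1}r},\hat P_{\pi^{-1}r}\big),\qquad
q(r)=\min\{u\ge0:\Pr(\mathrm{err}(r)\le u)\ge3/4\}.
\]
The probability is over the entire run, including $\pi$. So $q$ is a deterministic function that does not depend on $\pi_*$.

\begin{lemma}\label{lem:quantile}
Every source policy $\psi$ satisfies $\Lambda_P^\psi(q)\lesssim\E U$.
\end{lemma}
\begin{proof}
Call $r=(x,a)$ \emph{violated} if $\mathrm{err}(r)>b(\pi^{-1}r)$. This requires the bound $b$ to fail at one of the at most $\kappa$ target rows $(s,a)$ with $s$ in the orbit of $x$. Each of them fails with probability at most $\theta$, so $r$ is violated with probability at most $\kappa\theta=1/(8H)$.

For the rest of the proof, use $\pi$ to express $\hat P$ and $b$ in source labels. This does not change $U$. Draw a trajectory from $\Law_P^\psi$, independently of the run. Let $T$ be the first step at which its row is violated, with $T=H$ if there is none, and put
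\[
Y=\min\Big\{1,\sum_{t<T}b(r_t)\Big\}.
\]

First fix the trajectory. Then $\Pr(T<H)\le1/8$, and minimality of $q$ gives $\Pr(\mathrm{err}(r_t)\ge q(r_t))\ge1/4$. So for each $t$, with probability at least $1/8$ we have both $t<T$ and $b(r_t)\ge q(r_t)$. By \eqref{eq:avg}, $\E Y\ge\Lambda_P^\psi(q)/8$.

Now fix the run instead. Let $Q$ equal $\hat P$ on violated rows and $P$ on all other rows. The variable $Y$ is determined before any transition out of a violated row, so it has the same law under $P$ and $Q$. Moreover, $h(Q_r,\hat P_r)\le b(r)$ for every $r$. By \eqref{eq:change} and Lemma \ref{lem:chain},
\[
\E_{\Law_P^\psi}Y=\E_{\Law_Q^\psi}Y\le2\Lambda^\psi_{\hat P}(b)+2h(\Law_Q^\psi,\Law_{\hat P}^\psi)\lesssim U.
\]
Averaging over the run completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:many}]
Fix $\pi_*$ and a source row $r$. Independently and with probability at least $3/4$, each run estimates the target row $\pi_*^{-1}r$ with error at most $q(r)$. Call such an estimate good. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ a strict majority of the estimates are good for every row.

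A good estimate then has $\mathrm{rad}\le4q(r)$, and hence so does the median. The median's ball contains a good estimate, so the triangle inequality bounds its error by $9q(r)$. Lemmas \ref{lem:chain}, \ref{lem:quantile} and \ref{lem:info} now give
\[
D(P^{\pi_*},\bar P)\lesssim\sup_\psi\Lambda_P^\psi(9q)\lesssim\frac{\log|G|}{\theta N}.\qedhere
\]
\end{proof}

\subsection{Imitation Guarantee}

\begin{theorem}\label{thm:main}
Let $(P,\phi)$ be any source and expert with $\Delta_\epsilon\ge\Delta$, where $0<\Delta\le1$. There is an online algorithm that uses
\[
\widetilde O\!\left(\frac{n^{3/2}\min\{A,H\sqrt n\}}{\Delta}\right)
\]
episodes and, for every $\pi_*$, outputs $\hat\phi$ with $g(\pi_*,\hat\phi)\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Take $G$ to be the symmetric group and $\cK=\{P^\pi:\pi\in G\}$. Then $\kappa=n$ and $\log|\cK|\le\log|G|\le n\log n$. Run the cheaper of the two algorithms to accuracy $\Delta/5$, and apply Proposition \ref{prop:reduce}.
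\end{proof}

Neither algorithm looks at $\phi$. One exploration phase therefore transfers every expert with separation at least $\Delta$. It also estimates the trajectory law of every policy to within $\sqrt\Delta$ in total variation, with no separation assumption, and so supports planning for rewards specified later.

\section{Lower Bounds}

\subsection{Necessity of Separation}

The two-point argument of \citet{zb} extends to every source.

\begin{proposition}\label{prop:necessary}
Suppose $\sqrt{\Delta_\epsilon}+\gamma^H\le\epsilon/4$. If an algorithm uses $K$ episodes and has loss at most $\epsilon/4$ with probability $1-\delta$ for every $\pi_*$, then $2K\Delta_\epsilon\ge\log(1/(4\delta))$.
\end{proposition}
\begin{proof}
Let $\tau$ attain $\Delta_\epsilon$. The occupancies of any one policy in $P$ and in $P^\tau$ differ by at most $\sqrt{\Delta_\epsilon}+\gamma^H\le\epsilon/4$. If some $\hat\phi$ had loss at most $\epsilon/4$ for both $\id$ and $\tau$, consecutive terms of
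\[
\rho_{P,\phi},\quad\rho_{P,\hat\phi},\quad\rho_{P^\tau,\hat\phi},\quad\rho_{P^\tau,\phi^\tau},\quad\rho_{P,\phi^\tau}
\]
would be within $\epsilon/4$. This contradicts $g(\id,\phi^\tau)>\epsilon$. So the laws $p,p'$ of the whole interaction under $\id$ and $\tau$ satisfy $1-TV(p,p')\le2\delta$. By induction over episodes, $\sum\sqrt{pp'}\ge(1-\Delta_\epsilon/2)^K\ge e^{-K\Delta_\epsilon}$. The claim follows from $1-TV(p,p')\ge\frac12(\sum\sqrt{pp'})^2$.
\end{proof}

Together with Theorem \ref{thm:main}, this says that a harmful near-symmetry is the only obstruction to online imitation from polynomially many samples. We next show that the polynomial cannot be improved.

\subsection{Lower Bound Counterexample}

For large $n$ and $A\ge2$, set
\[
k=\min\{A,\lfloor\sqrt n\rfloor\},\qquad w=\lfloor n/(8k)\rfloor,\qquad M=2kw\in[n/8,n/4].
\]
Let $\ell$ be the largest integer with $m:=2k2^\ell\le n/8$, and let $\gamma=1-1/\ell$. Then $m>n/16$, and $\ell\to\infty$ as $n\to\infty$, uniformly in $A$.

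The source contains $2k$ complete binary trees of depth $\ell$, with $m$ leaves in total. The initial state is a uniform root. Each internal node $u$, with children $u0$ and $u1$, has two \emph{gates} $(u,0)$ and $(u,1)$. Every action at $u$ leads to a uniformly random gate. At gate $(u,i)$, action $1$ leads to child $ui$ and every other action leads to the other child. This is the first layer of the counterexample of \citet{zb}. It lets an agent steer to either child without learning which is which in the source.

There are also $2M$ absorbing terminals $(y,\pm)$, with $y\in\{1,\dots,M\}$. Unreachable absorbing states bring the total to $n$. Every action at a leaf leads to a uniform terminal, except in $k$ \emph{marked rows}. For $j\le k$, let $z_j$ be the leftmost leaf of tree $j$, and set
\[
P\big((y,\pm)\mid z_j,j\big)=\frac{1\pm\beta\xi_j(y)}{2M}.
\]
Here $0<\beta\le1$, and $\xi_1,\dots,\xi_k$ are the indicators of disjoint sets of size $w$.

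For a leaf $z$, let $\mathrm{path}(z)$ consist of $z$, its ancestors and their gates. In tree $j\le k$, the expert steers along $\mathrm{path}(z_j)$, using action $2$ at the gates where action $1$ would leave it, and then plays $j$ at $z_j$. Everywhere else it plays action $1$.

\begin{lemma}\label{lem:sep}
For $H\ge2\ell+2$, this source has $\Delta_{1/10}\ge c_1\beta^2/k$, where $c_1>0$ is an absolute constant.
\end{lemma}
\begin{proof}
Let $\tau$ be any permutation. If it does not preserve the set of roots, the start rows of $P$ and $P^\tau$ have $h\ge1/k$.

Suppose next that $P$ and $P^\tau$ differ in a row at an internal node or gate. That row of $P$ is uniform on one or two states. The row of $P^\tau$ either has the same form or has all entries at most $1/M$. In both cases the rows have $h\ge1/2$. Some policy visits this row with probability at least $1/(4k)$, so Lemma \ref{lem:chain} gives $D(P,P^\tau)\gtrsim1/k$.

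In the remaining case the kernels agree on all rows before the leaves. So $\tau$ preserves each layer of the forest and the transitions between layers. Suppose it moves $fk$ of the leaves $z_1,\dots,z_k$. If it fixes $z_j$, it fixes $\mathrm{path}(z_j)$ pointwise. Hence $\phi^\tau$ and $\phi$ agree outside at most $2fk$ of the $2k$ trees, and $g(\id,\phi^\tau)\le f$.

If $\tau$ moves $z_j$, row $(z_j,j)$ of $P^\tau$ is uniform on some $2M$ states. Its distance from the marked row is smallest when those states are the terminals, and then
\[
h\ge\frac{w}{2M}\big(1-\sqrt{1-\beta}\big)^2\ge\frac{\beta^2}{16k}.
\]
In $P$, the expert visits such a row with probability $f/2$. Lemma \ref{lem:chain} gives $D(P,P^\tau)\gtrsim f\beta^2/k$, and loss above $1/10$ forces $f>1/10$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ such that the following holds. Let $n\ge n_0$, $A\ge2$, $H\ge2\log_2n$, $k=\min\{A,\lfloor\sqrt n\rfloor\}$ and $0<\Delta\le c/k$. There are a source and a deterministic expert, with $1/(1-\gamma)\le\log_2n$ and $\Delta_{1/10}\ge\Delta$, on which every algorithm that uses at most
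\[
c\,\frac{n^{3/2}k}{\Delta}
\]
episodes has loss above $1/10$ with probability above $1/2$ for some $\pi_*$.
\end{theorem}

The agent has to solve $k$ search problems. Each has about $n$ candidate leaves, and examining one candidate takes about $\sqrt n/\Delta$ samples. The proof counts only transitions out of leaves. It therefore also bounds the number of queries to a simulator that can sample any target row.

\begin{proof}
Use the construction above with $\beta^2=k\Delta/c_1\le1$. Lemma \ref{lem:sep} gives $\Delta_{1/10}\ge\Delta$. Put $T=\lfloor k\sqrt M/(5\beta^2)\rfloor$, so that $T+1\ge c_1\sqrt M/(5\Delta)$. Each episode has at most one transition out of a leaf. For small $c$, the algorithm therefore observes at most $K_0=km(T+1)/200$ such transitions.

\emph{The prior.} Draw $\pi_*$ uniformly from the group generated by permuting the trees, swapping the two subtrees and two gates of a node, permuting the terminal pairs, and swapping the terminals within a pair. Only the marked rows change. They move to $(Z_j,j)$, where the $Z_j$ are uniform leaves in distinct random trees. Their vectors, which we still call $\xi_j$, acquire random disjoint supports and independent uniform signs.

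Fix $j$ and condition on the other $k-1$ marked rows and their vectors. Then $Z_j$ is uniform on at least $m/2$ leaves. Independently, the support of $\xi_j$ is a uniform $w$-subset of at least $M/2$ pairs.

\emph{One row is hard to recognize.} Let $p$ be the law of $T$ samples from marked row $j$, averaged over $\xi_j$. Let $p_u$ be the law of $T$ uniform terminals. Put $\lambda=T\beta^2/M$, so that $\lambda\le k/(5\sqrt M)=\sqrt M/(10w)$ and $\lambda\le1$. For independent copies $\xi,\xi'$ of $\xi_j$ whose supports share $O$ elements,
\begin{align*}
1+\chi^2(p\|p_u)&=\E\Big(1+\frac{\beta^2\langle\xi,\xi'\rangle}{M}\Big)^T\le\E e^{\lambda\langle\xi,\xi'\rangle}=\E(\cosh\lambda)^O\\
&\le\exp\Big(\frac{2w^2}{M}(\cosh\lambda-1)\Big)\le e^{1/50}.
\end{align*}
The second line bounds the hypergeometric moment generating function by the binomial one \citep[Theorem 4]{hoeffding}, and uses $\cosh\lambda-1\le\lambda^2$. Hence $TV(p,p_u)\le1/10$.

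\emph{One row is hard to find.} Let $N_j$ count the times action $j$ is played at a leaf, and let $B=10K_0/k$. Since $\sum_jN_j\le K_0$, we have $\sum_j\Pr(N_j>B)\le k/10$. Consider the truncated algorithm that stops, with an arbitrary output, just before $N_j$ would exceed $B$.

Run it on the target and also on a \emph{null} target, in which marked row $j$ is replaced by the uniform row. Couple the first $T$ samples of that row so that they agree with probability at least $9/10$, and share all other randomness. Under our conditioning, the null run is independent of $Z_j$. It plays action $j$ more than $T$ times at no more than $B/(T+1)$ leaves, so $Z_j$ is among those leaves with probability at most $2B/(m(T+1))=1/10$. The two runs therefore agree with probability at least $4/5$.

\emph{The loss.} Let $\hat\mu$ be the state occupancy of an output policy. On the forest it does not depend on the marked rows. We always have $\hat\mu(\mathrm{path}(z))\le1/(2k)$. A node at depth $i$, or one of its gates, lies on $2^{\ell-i}$ paths, so
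\[
\sum_z\hat\mu(\mathrm{path}(z))\le(1-\gamma)\sum_{i=0}^{\ell}2\cdot2^{\ell-i}\le\frac{4\cdot2^\ell}{\ell}.
\]
For the null run this gives $\E\hat\mu(\mathrm{path}(Z_j))\le4/(k\ell)$. Undoing the coupling and the truncation, and summing over $j$, the original algorithm satisfies
\[
\E\sum_j\hat\mu(\mathrm{path}(Z_j))\le\sum_j\Big(\frac4{k\ell}+\frac{1/5+\Pr(N_j>B)}{2k}\Big)\le\frac4\ell+0.15\le0.16
\]
for large $n$. By Markov's inequality, the sum is below $0.33$ with probability above $1/2$. The transferred expert gives the union of these paths mass $(1-\gamma^{2\ell+1})/2\ge(1-e^{-2})/2>0.43$. So the loss exceeds $1/10$ with probability above $1/2$ under the prior, and hence for some $\pi_*$.
\end{proof}

The construction also explains the threshold at $\sqrt n$ actions. The marked rows use disjoint sets of about $n/k$ terminals. A bias on fewer than $\sqrt n$ terminals becomes easier to detect, which is why the proof needs $\lambda\le1$. Theorem \ref{thm:many} shows that no other construction with short episodes avoids this limit.

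\subsection{Relabeled Actions}

Suppose the target also renames the actions by an unknown permutation. Transfer policies through both permutations, and take the minimum in $\Delta_\epsilon$ over pairs of permutations.

\begin{corollary}\label{cor:actions}
In this model, for $n\ge n_0$, $A\ge2$, $H\ge2\log_2n$ and $0<\Delta\le c$, the minimax number of episodes needed for loss $1/10$ with probability $2/3$, over sources with $\Delta_{1/10}\ge\Delta$, is $\widetilde\Theta(n^{3/2}A/\Delta)$.
\end{corollary}
\begin{proof}
For the upper bound, Theorem \ref{thm:few} applies with $\log|\cK|\le n\log n+A\log A$, and Proposition \ref{prop:reduce} is unchanged.

For the lower bound, use the construction with $k=1$ and marked row $(z_1,2)$. As in Lemma \ref{lem:sep}, a relabeling that changes a row before the leaves or moves the marked row has $D\gtrsim\beta^2$. Any other relabeling fixes $z_1$ and action $2$. It also fixes action $1$: this is immediate if $A=2$, and for $A\ge3$ action $1$ is the only action at a gate whose successor is unique. Such a relabeling leaves the expert unchanged, so $\Delta_{1/10}\gtrsim\beta^2$.

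Add to the prior a uniform permutation of the actions $2,\dots,A$. The marked row is then uniform among $m(A-1)$ rows. With at most $m(A-1)(T+1)/10$ episodes, the null run samples it more than $T$ times with probability at most $1/10$. The coupling and the loss calculation apply as before, and no truncation is needed.
\end{proof}

\section{Conclusion and Future Work}

We determined the minimax sample complexity of online third-person imitation for small separation, up to logarithms and, when $A>\sqrt n$, one factor of the episode length. Knowing the source replaces estimation by testing. When the two domains share their action names, symmetry also removes the need to try most actions.

Three questions remain. We do not know whether the factor $H$ in Theorem \ref{thm:many} is necessary. Theorem \ref{thm:lower} requires $\Delta\lesssim1/\min\{A,\sqrt n\}$, and the rate may be smaller for better separated sources. Finally, our algorithms enumerate relabelings, and it would be useful to identify classes of sources on which these rates can be attained in polynomial time.

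\begin{thebibliography}{99}\small
\bibitem[Acharya et al.(2015)]{acharya} J. Acharya, C. Daskalakis, G. Kamath. Optimal testing for properties of distributions. \emph{NeurIPS}, 2015.
\bibitem[Chen et al.(2022)]{chen} F. Chen, S. Mei, Y. Bai. Unified algorithms for RL with decision-estimation coefficients. arXiv:2209.11745, 2022.
\bibitem[Daskalakis et al.(2018)]{dkw} C. Daskalakis, G. Kamath, J. Wright. Which distribution distances are sublinearly testable? \emph{SODA}, 2018.
\bibitem[Domingues et al.(2021)]{domingues} O. D. Domingues, P. M\'enard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. \emph{ALT}, 2021.
\bibitem[Fickinger et al.(2022)]{fickinger} A. Fickinger, S. Cohen, S. Russell, B. Amos. Cross-domain imitation learning via optimal transport. \emph{ICLR}, 2022.
\bibitem[Foster et al.(2021)]{foster21} D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
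\bibitem[Foster et al.(2024)]{foster24} D. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. \emph{NeurIPS}, 2024.
\bibitem[Hoeffding(1963)]{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 1963.
\bibitem[Hsu and Sabato(2016)]{hsu} D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.
\bibitem[Jayram(2009)]{jayram} T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. \emph{RANDOM}, 2009.
\bibitem[Jin et al.(2020)]{jin} C. Jin, A. Krishnamurthy, M. Simchowitz, T. Yu. Reward-free exploration for reinforcement learning. \emph{ICML}, 2020.
\bibitem[Kaufmann et al.(2021)]{kaufmann} E. Kaufmann, P. M\'enard, O. D. Domingues, A. Jonsson, E. Leurent, M. Valko. Adaptive reward-free exploration. \emph{ALT}, 2021.
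\bibitem[Kim et al.(2020)]{kim} K. Kim, Y. Gu, J. Song, S. Zhao, S. Ermon. Domain adaptive imitation learning. \emph{ICML}, 2020.
\bibitem[Liu et al.(2022)]{liu} Y. Liu, D. Misra, M. Dud\'ik, R. Schapire. Provably sample-efficient RL with side information about latent dynamics. arXiv:2205.14237, 2022.
\bibitem[Mahajan et al.(2026)]{mahajan} M. Mahajan, A. Pacchiano, X. Zhang. Learning to undo: Transfer reinforcement learning under state space transformations. arXiv:2611.23081, 2026.
\bibitem[M\'enard et al.(2021)]{menard} P. M\'enard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, M. Valko. Fast active learning for pure exploration in reinforcement learning. \emph{ICML}, 2021.
\bibitem[Paninski(2008)]{paninski} L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inf. Theory}, 2008.
\bibitem[Robins and van der Vaart(2006)]{robins} J. Robins, A. van der Vaart. Adaptive nonparametric confidence sets. \emph{Annals of Statistics}, 2006.
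\bibitem[Russo and Van Roy(2016)]{russo} D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.
\bibitem[Stadie et al.(2017)]{stadie} B. Stadie, P. Abbeel, I. Sutskever. Third-person imitation learning. \emph{ICLR}, 2017.
\bibitem[Zhang et al.(2020)]{zhang} Z. Zhang, S. Du, X. Ji. Nearly minimax optimal reward-free reinforcement learning. arXiv:2010.05901, 2020.
\bibitem[Zweig and Bruna(2020)]{zb} A. Zweig, J. Bruna. Provably efficient third-person imitation from offline observation. \emph{UAI}, 2020.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:chain}}

By symmetry it suffices to prove the first comparison. Fix $\psi$, and take expectations under $\Law_P$. Define
\[
Z=\prod_{t<H}\sqrt{\frac{Q_{r_t}(s_{t+1})}{P_{r_t}(s_{t+1})}},\qquad X=\frac12\sum_{t<H}d(r_t),\qquad \eta=h(\Law_P,\Law_Q).
\]
Then $1-\E Z=\eta/2$ and $\E(1-Z)^2\le\eta$. The $t$th factor of $Z$ has conditional mean $\alpha_t=1-d(r_t)/2$. We must show $\eta\asymp\E\min\{1,X\}$.

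Since $\alpha_t\le e^{-d(r_t)/2}$, we have $\E[Ze^X]\le1$, and so $\E[ZX]\le1-\E Z=\eta/2$. Therefore
\[
\E\min\{1,X\}\le2\E[ZX]+\Pr(Z<1/2)\le5\eta.
\]

For the converse, first suppose that $X\le1/2$ always. In this step $Q$ may depend on the history, with $d(r_t)$ the distance between the two conditional laws at step $t$. We have $\prod_t\alpha_t\ge1-X\ge1/2$ and $\E[Z/\prod_t\alpha_t]=1$. By Cauchy--Schwarz and $X^2\le X/2$,
\[
\frac\eta2=\E\Big[Z\Big(\frac1{\prod_t\alpha_t}-1\Big)\Big]\le2\E[ZX]\le2\E X+\sqrt{2\eta\,\E X}\le4\E X+\frac\eta4.
\]
Hence $\eta\le16\E X$.

In general, let $Q'$ use $Q$ at step $t$ if $\sum_{t'\le t}d(r_{t'})\le1$, and use $P$ otherwise. The previous step gives $h(\Law_P,\Law_{Q'})\le16\E\min\{1/2,X\}$. The laws $\Law_Q$ and $\Law_{Q'}$ agree on every trajectory with $X\le1/2$. By \eqref{eq:change},
\[
h(\Law_Q,\Law_{Q'})\le2\Law_{Q'}(X>1/2)\le4\Law_P(X>1/2)+4h(\Law_P,\Law_{Q'})\lesssim\E\min\{1,X\}.
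\]
The triangle inequality completes the proof. \qed

\section{Proof of Lemma \ref{lem:cert}}

We use the following identity tester. The statement is the case of an exact null hypothesis, with the success probability raised by a constant number of repetitions and the sample size fixed in advance.

\begin{theorem}[Theorem 1 in \citealp{dkw}]
There is an absolute constant $C_0\ge1$ with the following property. For every known distribution $f$ on $n$ points and every $m'\ge1$, some test using $m'$ samples of $p$ accepts with probability at least $0.9$ if $p=f$, and rejects with probability at least $0.9$ if $h(p,f)>C_0\sqrt n/m'$.
\end{theorem}

Write $d=h(p,f)$. If $m'd\le1/100$, then $TV(p^{\otimes m'},f^{\otimes m'})\le\sqrt{m'd}\le0.1$, so the test accepts with probability at least $0.8$.

For each power of two $m'\le m$, run the test on $L$ disjoint groups of samples and take the majority. By Hoeffding's inequality and a union bound, with probability at least $1-(1+\log_2m)e^{-L/6}$, every size with $m'd\le1/100$ is accepted and every size with $d>C_0\sqrt n/m'$ is rejected.

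Let $m_*$ be the largest accepted size, and return $b=\min\{2,C_0\sqrt n/m_*\}$. Return $b=2$ if no size is accepted. On the event above, $d\le b$. If $d>1/100$, then $b\le200d$. Otherwise $m_*\ge\min\{m,1/(200d)\}$, and $b\le C_0\sqrt n\,(1/m+200d)$. \qed

\end{document}
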